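\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tmax}{\tau_{\max}}
\DeclareMathOperator{\diag}{diag}

\title{Accelerated Jacobi-Type Methods under Heterogeneous Delays:\\
Sharp Rates in the Linear Span Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a synchronous Jacobi-type method, every sweep lasts as long as the slowest message. This paper studies how fast a symmetric positive semidefinite linear system can be solved when each link of the network has its own delay. We assume that the coupling between processors $i$ and $j$ has norm at most $w_{ij}$ and that the data exchanged between them are at most $\tau_{ij}$ time units old, where both bounds are known and symmetric. We construct an asynchronous accelerated Jacobi-type method whose objective gap at output time $t$ is $O(\Lambda\norm{x^*}^2t^{-2})$, where $\Lambda$ is the largest eigenvalue of the matrix $(w_{ij}\tau_{ij}^2)$. The largest delay is thus replaced by a coupling-weighted root mean square. Within the given bounds, the method tolerates varying delays, lost messages and processors of different speeds. A variant with reliable messages has the same rate for composite convex minimization. If the coefficient matrix has a known lower eigenvalue bound $\mu>0$ and messages are reliable, a second method converges like $e^{-\sigma t}$ for any $\sigma$ below the root $\sigma_*$ of
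$\lmax\big(w_{ij}(\cosh(\sigma\tau_{ij})-1)\big)=\mu$.
Finally, we prove matching worst-case lower bounds for linear span methods on every network whose delays satisfy the triangle inequality. The first rate is optimal up to an absolute constant once the delays are truncated at $t$, and $\sigma_*$ is exactly the optimal exponent.
\end{abstract}

\section{Introduction}

We study the parallel solution of a consistent linear system
\begin{equation}\label{eq-sys}
Qx=b,
\end{equation}
where $Q\in\R^{n\times n}$ is symmetric positive semidefinite (SPSD). Its solutions are the minimizers of
\begin{equation}\label{eq-qp}
f(x):=\tfrac12\inprod{x}{Qx}-\inprod{b}{x}.
\end{equation}
The unknowns are divided into blocks $x_i\in\R^{n_i}$, $i=1,\dots,s$, and processor $i$ holds the $i$-th block row of $Q$ and the block $b_i$. We fix a splitting
\begin{equation}\label{eq-split}
Q=D+B,\qquad D=\diag(D_1,\dots,D_s)\succeq0,\qquad \norm{B_{ij}}\le w_{ij}\quad(1\le i,j\le s).
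\end{equation}
Here $D$ is the part that the processors handle by local solves, for example the diagonal or the block diagonal of $Q$. Time is counted in ticks. To each pair $(i,j)$ we attach a positive integer $\tau_{ij}$, which bounds the age of the data of processor $j$ that enter a result of processor $i$. The number $\tau_{ii}$ is the time allowed for a product with $B_{ii}$. Throughout the paper, the matrices $W=(w_{ij})$ and $(\tau_{ij})$ are known and symmetric.

Jacobi-type methods suit this setting because all blocks are updated at once and no inner products are required. Liang, Pang, Toh and Yang \cite{liang} combined them with Nesterov's acceleration \cite{nesterov}. With the block-diagonal matrix given by $J_i=Q_{ii}+\sum_{j\ne i}\norm{Q_{ij}}I$, they obtained the bound $2\norm{x^0-x^*}^2_{J-Q}/(k+1)^2$ on the objective gap after $k$ sweeps. Their method is synchronous, as are the Chebyshev and conjugate gradient methods. A sweep therefore takes $\tmax$ ticks, where $\tmax$ is the largest delay between coupled processors, and in terms of elapsed time the bound is multiplied by $\tmax^2$. This price is paid even if the slow links are few or the couplings that they carry are weak.

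Asynchronous iterations avoid the waiting by working with outdated values. They go back to Chazan and Miranker \cite{chazan}; see \cite{bertsekas,frommer} for the classical theory and \cite{carson} for recent rates for asynchronous Jacobi methods. For gradient iterations, step sizes of order $(\sum_jw_{ij}\tau_{ij})^{-1}$ are known to be safe \cite{tsitsiklis,ubl}, and rates that depend on the individual delays are available in decentralized optimization \cite{even}. These results do not give accelerated rates, and momentum is sensitive to outdated data. The convergence guarantee for the asynchronous second-order Richardson iteration need not cover the parameters that are optimal in the synchronous case \cite{chow}, and Anderson acceleration has been observed to slow down the asynchronous Jacobi method \cite{coleman}. The accelerated coordinate method of \cite{hannah} retains its optimal complexity when the largest delay is small enough. The lower bounds of \cite{arjevani,scaman} concern rounds of equal length. We know of no earlier result that determines the best possible rate for given couplings $w_{ij}$ and delays $\tau_{ij}$.

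We determine this rate for linear span methods. It is expressed through
\begin{equation}\label{eq-quantities}
\Lambda:=\lmax\big(w_{ij}\tau_{ij}^2\big),\qquad
\lambda(\sigma):=\lmax\big(w_{ij}(\cosh(\sigma\tau_{ij})-1)\big),
\end{equation}
which are the largest eigenvalues of two $s\times s$ matrices. First, we give an asynchronous method that starts from zero and satisfies
\[
f(x^t)-f^*\le\frac{75\,\Lambda\norm{x^*}^2}{t^2}
\]
at any common output time $t$ (Theorem \ref{thm-sublinear}). The delays may vary arbitrarily below their bounds, and each processor stores a constant number of vectors per link. If no messages are lost and every processor updates in every tick, the result extends to composite convex objectives (Theorem \ref{thm-convex}). Second, suppose that $Q\succeq\mu I$ for a known $\mu>0$, and let $\sigma_*>0$ solve
\begin{equation}\label{eq-sigma}
\lambda(\sigma_*)=\mu.
\end{equation}
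For every $0<\sigma<\sigma_*$ we give a method, again with reliable messages, that reduces the error in the energy norm by the factor $\cosh(\sigma t)$ in $t$ ticks (Theorem \ref{thm-linear}). Third, both results are sharp in the worst case over the systems satisfying \eqref{eq-split}, on every network whose delays obey the triangle inequality (Theorem \ref{thm-minimax}). The lower bounds hold for all linear span methods, even with free local solves and free global inner products. For unit delays, \eqref{eq-sigma} gives the classical Chebyshev rate. In general, $\sigma_*\sim\sqrt{2\mu/\Lambda}$ as $\mu\to0$.

Several of our tools are borrowed. The first method rests on the averaging inequality of Cutkosky \cite{cutkosky}. Predictions of missing gradients have been used to obtain acceleration \cite{joulani} and to handle delays in online learning \cite{flaspohler}, the later correction of errors is a form of error feedback \cite{stich}, and several momentum vectors were combined in \cite{lucas}. The new step is to give each link a momentum vector that averages over $\tau_{ij}$ ticks and has weight proportional to $w_{ij}\tau_{ij}^2$. We show that it absorbs the prediction errors made on that link. The second method treats a delay as a transmission line, an idea known in control \cite{anderson} and applied to asynchronous linear solvers in \cite{wei}. Here the line is tuned so that it reaches the exponent \eqref{eq-sigma}. The function $\cosh-1$ is familiar from Combes--Thomas estimates for the decay of inverses \cite{combes}, and our hard instance generalizes the tridiagonal example of \cite{nesterov}.

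Section \ref{sec-method} presents the asynchronous method, its restarted version and its extension to convex objectives. Section \ref{sec-cheb} constructs the method with the sharp linear rate. Section \ref{sec-lower} proves the lower bounds, Section \ref{sec-examples} evaluates the rates on two networks, and Section \ref{sec-conclusions} lists some remaining questions.

\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{x}_A^2:=\inprod{x}{Ax}$ for $A\succeq0$. The solution of \eqref{eq-sys} with the least norm is $x^*$, and $f^*:=f(x^*)$. A \emph{link} is a pair $(i,j)$, possibly with $i=j$, such that $w_{ij}>0$. Sums over $j$ run over the links $(i,j)$, and $\tmax$ is the largest delay of a link. We assume that $W$ is nonzero and irreducible, since otherwise the system decouples. The matrices in \eqref{eq-quantities} then have positive Perron vectors, and $\lambda(\sigma)$ increases continuously and strictly from $0$ to $\infty$. We put $\rho:=\lmax(W)$, so that $\norm{B}\le\rho$. For a sequence $y^1,y^2,\dots$ we write $|y|_T:=(\sum_{t=1}^T\norm{y^t}^2)^{1/2}$. All methods start from $x^0=0$; another initial point is handled by replacing $b$ with its residual.

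\section{The accelerated method with delays}\label{sec-method}

We begin with the form of acceleration that we use. Let $A_t:=t(t+1)/2$. Given vectors $z^1,z^2,\dots\in\R^n$, define
\begin{equation}\label{eq-average}
x^t:=\frac1{A_t}\sum_{k=1}^tk\,z^k,\qquad X^t:=\sum_{k=1}^tk\,x^k,
\end{equation}
with $x^0=X^0=0$. The weighted sum of the gradients at $x^1,\dots,x^t$ is $QX^t-A_tb$. In the absence of delays, the implicit rule $Jz^t+QX^t=A_tb$ yields an objective gap of order $\norm{x^*}_J^2/t^2$. With delays, processor $i$ does not know $X_j^t$ and has to predict it from data that are up to $\tau_{ij}$ ticks old. Such a prediction is accurate only if $z_j$ varies little over $\tau_{ij}$ ticks. We therefore replace the term $Jz^t$ by one that resists variation on each of these time scales.

Fix a vector $u\in\R^s$ with positive entries. For each link $(i,j)$, let
\begin{equation}\label{eq-mass}
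m_{ij}:=75\,w_{ij}\tau_{ij}^2\,\frac{u_j}{u_i},\qquad \gamma_{ij}:=1-\frac1{\tau_{ij}},
\end{equation}
and let $J$ be the diagonal matrix whose $i$-th block is $(\sum_jm_{ij})I$. The choice $u=(1,\dots,1)$ requires only local information. If $u$ is the Perron vector of $(w_{ij}\tau_{ij}^2)$, then $J=75\Lambda I$. For each of its links, processor $i$ keeps a moving average of its own sequence $z_i$:
\begin{equation}\label{eq-ema}
v_{ij}^0:=0,\qquad v_{ij}^t:=v_{ij}^{t-1}+\frac{d_{ij}^t}{\tau_{ij}},\qquad\text{where}\quad d_{ij}^t:=z_i^t-v_{ij}^{t-1}.
\end{equation}
If $z_i^k=z$ for all $r<k\le t$, then \eqref{eq-average} and \eqref{eq-ema} give
\begin{equation}\label{eq-coast}
\begin{aligned}
x_i^t&=z+\frac{A_r}{A_t}(x_i^r-z),\qquad v_{ij}^t=z+\gamma_{ij}^{\,t-r}(v_{ij}^r-z),\\
X_i^t&=X_i^r+\Big(\sum_{k=r+1}^t\frac{kA_r}{A_k}\Big)x_i^r+\Big(\sum_{k=r+1}^tk\Big(1-\frac{A_r}{A_k}\Big)\Big)z.
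\end{aligned}
\end{equation}
A message from $j$ to $i$ is a \emph{state} $(r,x_j^r,X_j^r,v_{ji}^r)$. The state with $r=0$ is known without communication. From a state, processor $i$ forms the \emph{predictions} $\hat x_j^k$ and $\hat X_j^k$ for $k\ge r$. These are the values that $x_j^k$ and $X_j^k$ would take if $z_j$ were equal to $v_{ji}^r$ at all times after $r$, and they are given by \eqref{eq-coast}. The resulting method is Algorithm \ref{alg-async}. The vector $Y_{ij}$ is the estimate of $X_j$ that processor $i$ actually uses. Line 4 lets it approach a new prediction gradually, over about $\tau_{ij}$ ticks.

\begin{algorithm}[htb!]
\begin{algorithmic}[1]
\STATE \textbf{Input:} The numbers \eqref{eq-mass}, $x_i^0=X_i^0=v_{ij}^0=0$, $Y_{ij}^0=0$ and $t_0=0$.
\LOOP
\STATE Choose $t_1>t_0$ and, for each link $(i,j)$, a state of processor $j$ whose time index $r\ge0$ satisfies $t_1-\tau_{ij}\le r\le t_0$. Let $\hat X_j$ be the prediction from this state.
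\STATE $Y_{ij}^{t_1}=\hat X_j^{t_1}+\gamma_{ij}^{\,t_1-t_0}\big(Y_{ij}^{t_0}-\hat X_j^{t_0}\big)$ for each link $(i,j)$.
\STATE Set $z_i^t=z$ for $t_0<t\le t_1$, where $z$ is determined by \eqref{eq-coast} and
\[
\sum_jm_{ij}v_{ij}^{t_1}+D_iX_i^{t_1}+\sum_jB_{ij}Y_{ij}^{t_1}=A_{t_1}b_i.
\]
\STATE Send $(t_1,x_i^{t_1},X_i^{t_1},v_{ij}^{t_1})$ on each link $(i,j)$, and set $t_0=t_1$.
\ENDLOOP
\STATE \textbf{Output:} $x_i^T$, for a time $T$ at which all processors end a step.
\end{algorithmic}
\caption{An asynchronous accelerated Jacobi-type method, as run by processor $i$.}
\label{alg-async}
\end{algorithm}

By \eqref{eq-coast}, the equation in Line 5 has a matrix of the form $\alpha I+\beta D_i$ with $\alpha,\beta>0$. Whatever its length, a step thus costs one product with a block row of $B$, one local solve, and a constant number of vector operations per link. Line 3 is the only condition on the schedule. In particular, messages may be lost or reordered as long as a sufficiently recent state arrives. For instance, suppose that processor $i$ needs $c_i$ ticks for a step and that a message between $i$ and $j$ takes at most $\ell_{ij}$ ticks. Then Line 3 can be met with $\tau_{ij}=c_i+c_j+\ell_{ij}$ and $\tau_{ii}=c_i$, and no processor ever waits. Any agreed time $T$ can serve as the output time, because each processor may shorten its last step.

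\subsection{Convergence properties}

Our first lemma bounds the error of a prediction on the link $(i,j)$ by the vectors $d_{ji}$ of the sender. Let
\[
\delta_{ji}^t:=\sum_{\max(t-\tau_{ij},0)<l\le t}\norm{d_{ji}^l}.
\]
Young's convolution inequality gives
\begin{equation}\label{eq-delta}
|\delta_{ji}|_T\le\tau_{ij}\,|d_{ji}|_T.
\end{equation}

\begin{lemma}\label{lem-predict}
Let $\max(t-\tau_{ij},0)\le r<k\le t$, and let $\hat x_j^k$ be the prediction that processor $i$ forms from the state of processor $j$ at time $r$. Then $k\norm{\hat x_j^k-x_j^k}\le4\delta_{ji}^t$.
\end{lemma}
\begin{proof}
For $r<l\le k$, the recursion \eqref{eq-ema} gives $z_j^l-v_{ji}^r=d_{ji}^l+\tau_{ij}^{-1}\sum_{r<l'<l}d_{ji}^{l'}$. There are at most $\tau_{ij}$ such indices $l$, so $\sum_{l=r+1}^k\norm{z_j^l-v_{ji}^r}\le2\delta_{ji}^t$. By \eqref{eq-average},
\[
A_k(x_j^k-\hat x_j^k)=\sum_{l=r+1}^kl\,(z_j^l-v_{ji}^r).
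\]
The claim follows from $l\le k$ and $k^2\le2A_k$.
\end{proof}

The next lemma is the core of the analysis. It shows that the moving averages absorb errors of this size. We state it for a general convex function, since it will be used twice.

\begin{lemma}\label{lem-energy}
Let $F:\R^n\to\R\cup\{+\infty\}$ be proper and convex, and let the sequences $x^t$ and $v_{ij}^t$ be given by \eqref{eq-average} and \eqref{eq-ema}. Let $g^t\in\partial F(x^t)$ and $G^t:=\sum_{k=1}^tkg^k$. Suppose that there are vectors $E_{ij}^t\in\R^{n_i}$, with $E_{ij}^0=0$, that have the following properties.
\begin{enumerate}
\item[(a)] For each $i$, the set $\{1,\dots,T\}$ is partitioned into intervals on which $z_i^t$ is constant, and at the last index $t$ of each interval,
\[
G_i^t+\sum_j\big(m_{ij}v_{ij}^t+E_{ij}^t\big)=0.
\]
\item[(b)] For each link, the vectors $\eta_{ij}^t:=E_{ij}^t-\gamma_{ij}E_{ij}^{t-1}$ satisfy $|\eta_{ij}|_T\le12\,w_{ij}\tau_{ij}|d_{ji}|_T$.
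\end{enumerate}
Then $F(x^T)-F(x)\le\norm{x}_J^2/(T(T+1))$ for every $x$ in the domain of $F$.
\end{lemma}
\begin{proof}
By convexity and the identity $A_tx^t-A_{t-1}x^{t-1}=tz^t$,
\begin{align*}
A_t\big(F(x^t)-F(x)\big)-A_{t-1}\big(F(x^{t-1})-F(x)\big)
&\le\inprod{g^t}{A_{t-1}(x^t-x^{t-1})+t(x^t-x)}\\
&=\inprod{G^t-G^{t-1}}{z^t-x},
\end{align*}
where the terms with $A_0=0$ are omitted. The vector in (a) vanishes at $t=0$ and at the end of every interval. Its increments therefore sum to zero over each interval, and $z_i^t-x_i$ is constant there. Summing over $t$, we obtain
\begin{equation}\label{eq-links}
A_T\big(F(x^T)-F(x)\big)\le-\sum_{(i,j)}\sum_{t=1}^T\inprod{m_{ij}(v_{ij}^t-v_{ij}^{t-1})+E_{ij}^t-E_{ij}^{t-1}}{z_i^t-x_i}.
\end{equation}

Fix a link and drop the subscript $ij$. Put $e^t:=v^t-x_i$, so that $e^t=e^{t-1}+d^t/\tau$ and $z_i^t-x_i=e^{t-1}+d^t$. Then
\[
\inprod{v^t-v^{t-1}}{z_i^t-x_i}=\tfrac12\norm{e^t}^2-\tfrac12\norm{e^{t-1}}^2+\Big(\frac1\tau-\frac1{2\tau^2}\Big)\norm{d^t}^2.
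\]
Since $\tau\ge1$ and $e^0=-x_i$, it follows that
\begin{equation}\label{eq-friction}
-m\sum_{t=1}^T\inprod{v^t-v^{t-1}}{z_i^t-x_i}\le\frac m2\norm{x_i}^2-\frac m2\norm{e^T}^2-\frac m{2\tau}|d|_T^2.
\end{equation}
For the error terms, summation by parts gives
\[
\sum_{t=1}^T\inprod{E^t-E^{t-1}}{z_i^t-x_i}=\inprod{E^T}{e^T}+\sum_{t=1}^T\inprod{\eta^t-\frac{E^{t-1}+E^t}{\tau}}{d^t}.
\]
We have $E^t=\sum_{k=1}^t\gamma^{t-k}\eta^k$ and $\sum_{k\ge0}\gamma^{2k}\le\sum_{k\ge0}\gamma^k=\tau$. Hence $|E|_T\le\tau|\eta|_T$ and $\norm{E^T}\le\sqrt\tau\,|\eta|_T$. The last display is therefore bounded in absolute value by
\[
\sqrt\tau\,|\eta|_T\norm{e^T}+3|\eta|_T|d|_T\le\frac m2\norm{e^T}^2+\frac m{4\tau}|d|_T^2+\frac{19\tau}{2m}|\eta|_T^2.
\]
Moreover, (b) and the identity $m_{ij}m_{ji}=75^2w_{ij}^2\tau_{ij}^4$ imply
\[
\frac{19\tau_{ij}}{2m_{ij}}|\eta_{ij}|_T^2\le\frac{1368}{5625}\,\frac{m_{ji}}{\tau_{ij}}|d_{ji}|_T^2\le\frac{m_{ji}}{4\tau_{ji}}|d_{ji}|_T^2.
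\]
Together with \eqref{eq-friction}, this shows that the link $(i,j)$ contributes at most
\[
\frac{m_{ij}}2\norm{x_i}^2-\frac{m_{ij}}{4\tau_{ij}}|d_{ij}|_T^2+\frac{m_{ji}}{4\tau_{ji}}|d_{ji}|_T^2
\]
to the right-hand side of \eqref{eq-links}. The last two terms cancel in the sum over all links. What remains is $\frac12\norm{x}_J^2$.
\end{proof}

We can now state the rate of Algorithm \ref{alg-async}.

\begin{theorem}\label{thm-sublinear}
Let \eqref{eq-sys} be a consistent SPSD system satisfying \eqref{eq-split}. Consider any run of Algorithm \ref{alg-async} and any time $T\ge1$ at which all processors end a step. Then
\[
f(x^T)-f^*\le\frac{\norm{x^*}_J^2}{T(T+1)}=\frac{75}{T(T+1)}\sum_{i,j}w_{ij}\tau_{ij}^2\frac{u_j}{u_i}\norm{x_i^*}^2.
\]
If $u$ is the Perron vector of $(w_{ij}\tau_{ij}^2)$, the right-hand side is at most $75\Lambda\norm{x^*}^2/T^2$.
\end{theorem}
\begin{proof}
For $t$ inside a step, define $Y_{ij}^t$ by Line 4 with $t$ in place of $t_1$. Let $E_{ij}^t:=B_{ij}(Y_{ij}^t-X_j^t)$. With $F=f$ we have $G^t=QX^t-A_tb$, so Line 5 is property (a) of Lemma \ref{lem-energy}.

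To verify (b), let $t_0<t\le t_1$, and take all predictions from the state used in this step. Its time index satisfies $t-\tau_{ij}\le r\le t-1$. We have $Y_{ij}^t=\hat X_j^t+\gamma_{ij}(Y_{ij}^{t-1}-\hat X_j^{t-1})$, and hence
\begin{align*}
\eta_{ij}^t&=B_{ij}\Big((\hat X_j^t-X_j^t)-\gamma_{ij}(\hat X_j^{t-1}-X_j^{t-1})\Big)\\
&=B_{ij}\Big(t(\hat x_j^t-x_j^t)+\frac1{\tau_{ij}}\sum_{k=r+1}^{t-1}k(\hat x_j^k-x_j^k)\Big).
\end{align*}
Lemma \ref{lem-predict} gives $\norm{\eta_{ij}^t}\le8w_{ij}\delta_{ji}^t$, and (b) follows from \eqref{eq-delta}. It remains to apply Lemma \ref{lem-energy} with $x=x^*$.
\end{proof}

For unit delays and $u=(1,\dots,1)$, the matrix $J$ consists of the sums of the coupling norms, like the proximal term of \cite{liang}. Synchronization multiplies each of these sums by $\tmax^2$. In Theorem \ref{thm-sublinear}, each coupling is multiplied only by the square of its own delay. We have not tried to optimize the constant $75$.

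\subsection{A restarting strategy}

For positive definite systems, periodic restarts turn Theorem \ref{thm-sublinear} into a linear rate. At a restart, the processors exchange their current blocks and compute the residual, which becomes the new right-hand side. We allow $\tmax$ ticks for this exchange.

\begin{corollary}\label{cor-restart}
Let $Q\succ0$ and let $\kappa_J$ be a known number with $J\preceq\kappa_JQ$. If Algorithm \ref{alg-async} is restarted after every $T=\lceil\sqrt{8\kappa_J}\rceil$ ticks, then for $0<\varepsilon<1$ it reaches $\norm{x-x^*}_Q\le\varepsilon\norm{x^*}_Q$ within $(T+\tmax)\lceil\log_2(1/\varepsilon)\rceil$ ticks.
\end{corollary}
\begin{proof}
Let $e$ and $e'$ be the errors before and after one cycle. Since $f(x)-f^*=\frac12\norm{x-x^*}_Q^2$, Theorem \ref{thm-sublinear} gives $\norm{e'}_Q^2\le2\norm{e}_J^2/T^2\le\norm{e}_Q^2/4$.
\end{proof}

\subsection{Convex objective functions}

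The linearity of the gradient was used only to compress the past of processor $j$ into the vector $X_j$. We now consider a convex function
\begin{equation}\label{eq-composite}
F(x)=\phi(x)+\sum_{i=1}^s\psi_i(x_i).
\end{equation}
Each $\psi_i$ is proper, closed and convex, and $\phi:\R^n\to\R$ is differentiable with
\begin{equation}\label{eq-cross}
\norm{\nabla_i\phi(x)-\nabla_i\phi(y)}\le w_{ij}\norm{x_j-y_j}\quad\text{whenever $x$ and $y$ differ only in block $j$.}
\end{equation}
The function $\phi$ need not be a sum of pairwise terms. Problem \eqref{eq-qp} is the special case $\phi(x)=\frac12\inprod{x}{Bx}$.

We assume here that every processor makes a step in every tick and that every state arrives within its delay bound. Fix $i$, and let $\hat x_j^k$ denote the prediction of $x_j^k$ from the state at time $\max(k-\tau_{ij},0)$. For $k\le t$, the estimate of $x^k$ that processor $i$ has at time $t$ is the vector $y^{k,t}$ with blocks
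\[
y_j^{k,t}:=\begin{cases}x_j^k,&k\le t-\tau_{ij},\\ \hat x_j^k,&k>t-\tau_{ij}.\end{cases}
\]
Blocks with $w_{ij}=0$ do not affect $\nabla_i\phi$ and may be set to zero. In place of Lines 3--5, processor $i$ determines $z_i^t$ and a subgradient $\zeta_i^t\in\partial\psi_i(x_i^t)$ from
\begin{equation}\label{eq-convex-step}
\sum_jm_{ij}v_{ij}^t+\sum_{k=1}^tk\big(\nabla_i\phi(y^{k,t})+\zeta_i^k\big)=0.
\end{equation}
The points $y^{k,t}$ do not depend on $z^t$. Thus \eqref{eq-convex-step} prescribes the value of $\alpha x_i^t+\zeta_i^t$ for some $\alpha>0$, and it is solved by one evaluation of a proximal map of $\psi_i$. For fixed $k$, the point $y^{k,t}$ changes only when $t-k$ equals one of the delays. If the delays are rounded up to powers of two, which enlarges $J$ by a factor of at most $4$, then a tick requires at most $\lceil\log_2\tmax\rceil+2$ evaluations of $\nabla_i\phi$. The data of the last $\tmax$ ticks must be stored.

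\begin{theorem}\label{thm-convex}
Let $F$ be a convex function satisfying \eqref{eq-composite} and \eqref{eq-cross}. The iterates defined by \eqref{eq-average}, \eqref{eq-ema} and \eqref{eq-convex-step} satisfy
\[
F(x^T)-F(x)\le\frac{\norm{x}_J^2}{T(T+1)}
\]
for all $T\ge1$ and all $x$ in the domain of $F$.
\end{theorem}
\begin{proof}
The vector $g^k:=\nabla\phi(x^k)+\zeta^k$ satisfies $\inprod{g^k}{y}\le F'(x^k;y)$ for every direction $y$. As $F$ is convex, $g^k\in\partial F(x^k)$.

Fix $i$ and $k$, and order the links $(i,j)$ by increasing delay. Start from the point with blocks $\hat x_j^k$, and replace these blocks by $x_j^k$ one at a time in that order. Let $\Delta_{ij}^k$ be $k$ times the difference between the values of $\nabla_i\phi$ before and after block $j$ is replaced. By \eqref{eq-cross} and Lemma \ref{lem-predict}, $\norm{\Delta_{ij}^k}\le4w_{ij}\delta_{ji}^k$. In $y^{k,t}$, exactly the blocks with $\tau_{ij}\le t-k$ have been replaced, so
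\[
k\nabla_i\phi(y^{k,t})-k\nabla_i\phi(x^k)=\sum_{j:\,\tau_{ij}>t-k}\Delta_{ij}^k.
\]
Put $\Delta_{ij}^k:=0$ for $k\le0$ and $E_{ij}^t:=\sum_{t-\tau_{ij}<k\le t}\Delta_{ij}^k$. Then \eqref{eq-convex-step} is property (a) of Lemma \ref{lem-energy}, with intervals of length one. Furthermore,
\[
\eta_{ij}^t=\Delta_{ij}^t-\Delta_{ij}^{t-\tau_{ij}}+E_{ij}^{t-1}/\tau_{ij}.
\]
By \eqref{eq-delta}, this gives $|\eta_{ij}|_T\le3|\Delta_{ij}|_T\le12w_{ij}\tau_{ij}|d_{ji}|_T$, which is property (b).
\end{proof}

\section{A Chebyshev method with the sharp linear rate}\label{sec-cheb}

We return to linear systems and assume that $Q\succeq\mu I$ with $\mu>0$. Restarts lose a constant factor in the exponent, so a different construction is needed to reach $\sigma_*$. We replace each coupling by a chain of auxiliary unknowns whose length is proportional to the delay, and we apply the Chebyshev iteration \cite{golub} to the enlarged system. The coefficients are chosen so that the iteration merely shifts data along each chain, which is what a delayed link does. In this section no messages are lost, and messages that arrive early are stored until they are needed.

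Fix $0<\sigma<\sigma_*$, and let $u$ be the Perron vector of the matrix defining $\lambda(\sigma)$. Each tick is divided into $h$ substeps, where $h$ is any positive integer with
\begin{equation}\label{eq-h}
\frac{\sigma^2}{4h^2}\Big(1+\frac\rho\mu\Big)\le1-\frac{\lambda(\sigma)}\mu.
\end{equation}
Let $\theta:=\sigma/h$. For each link $e=(i,j)$ with $i\le j$, put
\[
L_e:=h\tau_{ij},\qquad
\omega_e:=\begin{cases}w_{ij},&i<j,\\ w_{ii}/2,&i=j,\end{cases}\qquad
c_e:=\omega_e\frac{\sinh(\theta L_e)}{\sinh\theta}.
\]
The convexity of $\sinh$ on $[0,\infty)$ implies $c_e\ge\omega_eL_e$. The matrix $C:=-B_{ij}/w_{ij}$ has norm at most one, so we may define
\[
U_e:=\begin{pmatrix}I\\0\end{pmatrix},\qquad V_e:=\begin{pmatrix}C\\(I-C^\top C)^{1/2}\end{pmatrix}.
\]
These are isometries from $\R^{n_i}$ and $\R^{n_j}$ into $\R^{n_i+n_j}$, and $U_e^\top V_e=C$. They are needed only in the analysis. The chain of $e$ consists of vectors $y_0,\dots,y_L\in\R^{n_i+n_j}$, where we omit the subscript $e$. The interior vectors $y_1,\dots,y_{L-1}$ are new unknowns, and the end points are
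\[
y_0:=\sqrt{u_j/u_i}\;Ux_i,\qquad y_L:=\sqrt{u_i/u_j}\;Vx_j.
\]
By the definitions of $C$ and $u$,
\begin{equation}\label{eq-ends}
\begin{aligned}
-2\sum_e\omega_e\inprod{y_0}{y_L}&=\inprod{x}{Bx},\\
\sum_e\omega_e\big(\cosh(\theta L)-1\big)\big(\norm{y_0}^2+\norm{y_L}^2\big)&=\lambda(\sigma)\norm{x}^2.
\end{aligned}
\end{equation}
Let $\xi$ collect $x$ and the interior vectors of all chains. We define symmetric matrices $\widetilde Q$ and $\widetilde J$ by
\begin{align*}
\langle\xi,\widetilde Q\xi\rangle:={}&\inprod{x}{Dx}-\sum_e\omega_e\cosh(\theta L)\big(\norm{y_0}^2+\norm{y_L}^2\big)\\
&+\sum_ec_e\sum_{l=1}^L\Big(\cosh\theta\,\big(\norm{y_{l-1}}^2+\norm{y_l}^2\big)-2\inprod{y_{l-1}}{y_l}\Big),\\
\langle\xi,\widetilde J\xi\rangle:={}&\frac{\inprod{x}{Dx}}{\cosh\theta+1}+\sum_ec_e\sum_{l=1}^L\big(\norm{y_{l-1}}^2+\norm{y_l}^2\big).
\end{align*}
The matrix $\widetilde J$ is block diagonal. It is positive definite because every processor has a link.

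\begin{lemma}\label{lem-lift}
For every $x$, the minimum of $\langle\xi,\widetilde Q\xi\rangle$ over the interior vectors is $\inprod{x}{Qx}$. Moreover,
\[
(\cosh\theta-1)\widetilde J\preceq\widetilde Q\preceq(\cosh\theta+1)\widetilde J.
\]
\end{lemma}
\begin{proof}
The form is strictly convex in the interior vectors. Its minimizer satisfies $2\cosh\theta\,y_l=y_{l-1}+y_{l+1}$, that is,
\[
y_l=\frac{\sinh(\theta(L-l))\,y_0+\sinh(\theta l)\,y_L}{\sinh(\theta L)}.
\]
At this point, the sum over $l$ in the definition of $\widetilde Q$ equals
\[
\inprod{y_0}{\cosh\theta\,y_0-y_1}+\inprod{y_L}{\cosh\theta\,y_L-y_{L-1}}
=\frac{\omega_e}{c_e}\Big(\cosh(\theta L)\big(\norm{y_0}^2+\norm{y_L}^2\big)-2\inprod{y_0}{y_L}\Big).
\]
The first claim now follows from \eqref{eq-ends}.

The upper bound on $\widetilde Q$ follows from $-2\inprod{y_{l-1}}{y_l}\le\norm{y_{l-1}}^2+\norm{y_l}^2$. For the lower bound, the quadratic form of $\widetilde Q-(\cosh\theta-1)\widetilde J$ is
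\[
\big(1-\tanh^2(\theta/2)\big)\inprod{x}{Dx}-\sum_e\omega_e\cosh(\theta L)\big(\norm{y_0}^2+\norm{y_L}^2\big)+\sum_ec_e\sum_{l=1}^L\norm{y_l-y_{l-1}}^2.
\]
Since $c_e\ge\omega_eL$, the Cauchy--Schwarz inequality bounds the last term from below by $\sum_e\omega_e\norm{y_L-y_0}^2$. By \eqref{eq-ends}, the form is then at least
\[
\inprod{x}{Qx}-\lambda(\sigma)\norm{x}^2-\frac{\theta^2}4\inprod{x}{Dx}.
\]
We have $I\preceq Q/\mu$ and $D\preceq Q+\rho I\preceq(1+\rho/\mu)Q$. Hence this expression is nonnegative by \eqref{eq-h}.
\end{proof}

Let $\tilde b$ be the vector $b$ extended by zeros on the interior unknowns. The method is stated in Algorithm \ref{alg-cheb}, and the next lemma shows how the processors carry it out.

\begin{algorithm}[htb!]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\sigma\in(0,\sigma_*)$, $h$ satisfying \eqref{eq-h}, $\xi^0=0$, $\xi^1=\widetilde J^{-1}\tilde b$ and $Z:=\cosh\theta\,I-\widetilde J^{-1}\widetilde Q$.
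\FOR{$k\ge1$}
\STATE $\xi^{k+1}=2Z\xi^k-\xi^{k-1}+2\cosh(k\theta)\,\widetilde J^{-1}\tilde b$.
\ENDFOR
\STATE \textbf{Output at time $t$:} $x^t$, the $x$-part of $\xi^{ht}/\cosh(\sigma t)$.
\end{algorithmic}
\caption{A Chebyshev method for heterogeneous delays.}
\label{alg-cheb}
\end{algorithm}

\begin{lemma}\label{lem-local}
Let $\xi_i^k\in\R^{n_i}$ be the $i$-th block of the $x$-part of $\xi^k$. Processor $i$ can compute $\xi_i^k$ from $b_i$, its own earlier vectors, and the products $B_{ij}\xi_j^r$ with $r\le k-h\tau_{ij}$. Each substep requires one new product and a constant number of vector operations per link, a product with $D_i$, and a solve with a matrix $\alpha I+\beta D_i$, where $\alpha,\beta>0$.
\end{lemma}
\begin{proof}
Let $y_l^k$ be the vectors of the chain of $e=(i,j)$ associated with $\xi^k$. For $0<l<L$ we have $y_l^0=y_l^1=0$, and Line 3 reads
\[
y_l^{k+1}=y_{l-1}^k+y_{l+1}^k-y_l^{k-1}.
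\]
This is the discrete wave equation. Put $P^k=R^k=0$ for $k\le0$, and
\[
P^k:=y_0^k-R^{k-L},\qquad R^k:=y_L^k-P^{k-L}\qquad(k\ge1).
\]
The vectors $P^{k-l}+R^{k-L+l}$ satisfy the same recursion as $y_l^k$, with the same initial and boundary values. They are therefore equal to $y_l^k$.

The $i$-th diagonal block of $\widetilde J$ has the form $\alpha I+\beta D_i$. The $i$-th block of $\widetilde Q\xi^k$ is a linear combination of $D_i\xi_i^k$, $\xi_i^k$, and one vector for each chain end attached to $i$. For the end $y_0$, this vector is
\[
U^\top y_1^k=U^\top P^{k-1}+U^\top R^{k+1-L}.
\]
Now $U^\top y_0^r$ is a multiple of $\xi_i^r$, and $U^\top y_L^r$ is a multiple of $B_{ij}\xi_j^r$. Processor $i$ can thus run the recursions for $U^\top P$ and $U^\top R$ itself. To obtain $\xi_i^{k+1}$, it needs $B_{ij}\xi_j^r$ only for $r\le k+1-L$. The end $y_L$ is treated in the same way, with $V$ in place of $U$.
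\end{proof}

Substep $k$ is executed in tick $\lceil k/h\rceil$. By Lemma \ref{lem-local}, it uses only those vectors of processor $j$ that were produced at least $\tau_{ij}$ ticks earlier. A link carries $h$ vectors per tick and needs a buffer of $O(h\tau_{ij})$ vectors.

\begin{theorem}\label{thm-linear}
Let $Q\succeq\mu I$, with $\mu>0$, satisfy \eqref{eq-split}, and let $0<\sigma<\sigma_*$. The output of Algorithm \ref{alg-cheb} after $t$ ticks satisfies
\[
\norm{x^t-x^*}_Q\le\frac{\norm{x^*}_Q}{\cosh(\sigma t)}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem-lift}, $\widetilde Q$ is positive definite and $Q$ is its Schur complement. Hence $\xi^*:=\widetilde Q^{-1}\tilde b$ has $x$-part $x^*$, and $\norm{\xi^*}_{\widetilde Q}^2=\inprod{b}{x^*}=\norm{x^*}_Q^2$. Let $T_k$ be the Chebyshev polynomial of degree $k$. The vectors $\cosh(k\theta)\xi^*-T_k(Z)\xi^*$ satisfy Lines 1 and 3, so they coincide with $\xi^k$. The matrix $Z$ is self-adjoint in the inner product defined by $\widetilde Q$, and its spectrum lies in $[-1,1]$ by Lemma \ref{lem-lift}. Using the first part of that lemma once more, we conclude that
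\[
\norm{x^t-x^*}_Q\le\frac{\norm{T_{ht}(Z)\xi^*}_{\widetilde Q}}{\cosh(\sigma t)}\le\frac{\norm{x^*}_Q}{\cosh(\sigma t)}.\qedhere
\]
\end{proof}

\section{Lower bounds on every network}\label{sec-lower}

In this section we assume that $\tau_{ij}\le\tau_{il}+\tau_{lj}$ for distinct $i,j,l$. This means that a message cannot be made faster by sending it through a third processor. Equivalently, the function given by $\operatorname{dist}(i,j):=\tau_{ij}$ for $i\ne j$ and $\operatorname{dist}(i,i):=0$ is a metric.

Some restriction on the methods is necessary, since otherwise one processor could collect the whole matrix. We use a linear span model in the spirit of \cite{arjevani,nesterov,scaman}. Blocks of vectors and matrices are regarded as elements of $\R^n$ and $\R^{n\times n}$ by padding with zeros. Let $\mathcal V_i^t:=\{0\}$ for $t\le0$. For $t\ge1$, let $\mathcal V_i^t$ be the smallest subspace of $\R^n$ with the following two properties.
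\begin{enumerate}
\item It contains $b_i$, $\mathcal V_i^{t-1}$, $B_{ii}\mathcal V_i^{t-\tau_{ii}}$, and $\mathcal V_j^{t-\tau_{ij}}$ for all $j\ne i$.
\item It is invariant under the projections onto the blocks, under $D_i$, and under $B_{ij}$ and $B_{ji}$ for all $j\ne i$.
\end{enumerate}
A \emph{linear span method} is a method whose output at time $t$ lies in
\[
\mathcal K^t:=\{x\in\R^n:\ x_i\in\mathcal V_i^t\text{ for all }i\}.
\]
Such a method may send any number of vectors and may perform any number of local solves. Its scalar coefficients may depend on all of $Q$ and $b$, so inner products and spectral information are free. The next lemma provides the hard instance.

\begin{lemma}\label{lem-hard}
Let $\sigma>0$, $\mu:=\lambda(\sigma)$ and $t\ge1$. There is a system satisfying \eqref{eq-split}, with $Q\succeq\mu I$ and $b\ne0$, such that every $x\in\mathcal K^t$ satisfies
\[
\norm{x-x^*}_Q^2\ge e^{-2\sigma(t+\tmax)}\max\Big\{\mu\norm{x^*}^2,\ \tfrac12\norm{x^*}_Q^2\Big\}.
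\]
\end{lemma}
\begin{proof}
\emph{The matrix.} Let $u$ be the unit Perron vector of the matrix defining $\lambda(\sigma)$, and let $N>t+\tmax$ be an integer. The coordinates of block $i$ are indexed by $(i,k,p)$, with a level $k\in\mathbb Z/2N\mathbb Z$ and a sign $p\in\{-1,1\}$. We write $|k|$ for the distance from $k$ to $0$ on this cycle. Define $B$ on the coordinate vectors by
\[
B\mathbf e_{j,k,p}:=-\sum_iw_{ij}\,\mathbf e_{i,\,k+p\tau_{ij},\,-p}.
\]
This matrix is symmetric, and $B_{ij}$ is $-w_{ij}$ times a permutation matrix. Let $Q_0$ be the sum of $B$ and the diagonal matrix with blocks $(\mu+\sum_jw_{ij}u_j/u_i)I$. The inequality $2\norm{x_i}\norm{x_j}\le(u_j/u_i)\norm{x_i}^2+(u_i/u_j)\norm{x_j}^2$ shows that $Q_0\succeq\mu I$. Let $\Pi$ be the orthogonal projection onto the vectors that are odd in $p$. It is block diagonal. For $\nu>0$, the matrix $Q:=Q_0+\nu\Pi$ therefore satisfies \eqref{eq-split} with $D=Q-B$, and $Q\succeq\mu I$.

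\emph{The right-hand side.} Put $a_k:=\cosh(\sigma(N-|k|))$, $\bar x_{i,k,p}:=u_ia_k$ and $b:=(I-\Pi)Q_0\bar x$. Explicitly,
\[
b_{i,k,p}=\mu u_ia_k-\sum_jw_{ij}u_j\Big(\frac{a_{k-\tau_{ij}}+a_{k+\tau_{ij}}}2-a_k\Big).
\]
If $|k|\ge\tmax$, the expression in parentheses equals $(\cosh(\sigma\tau_{ij})-1)a_k$. By the choice of $u$ and $\mu$, the vector $b$ vanishes on these levels.

The solution $x^*=Q^{-1}b$ satisfies $\mu\norm{x^*}^2+\nu\norm{\Pi x^*}^2\le\inprod{b}{x^*}$. As $\nu\to\infty$ it stays bounded, and each limit point $x$ satisfies $\Pi x=0$ and $(I-\Pi)Q_0x=b$. Since $Q_0\succ0$, the only such vector is $\bar x$. Hence
\begin{equation}\label{eq-limit}
x^*\to\bar x,\qquad \norm{x^*}_Q^2=\inprod{b}{x^*}\to\inprod{\bar x}{Q_0\bar x}>0\qquad(\nu\to\infty).
\end{equation}
The ratio $a_{k+\tau}/a_k$ lies between $e^{-\sigma\tau}$ and $e^{\sigma\tau}$, so $(a_k-a_{k+\tau})^2\le2(\cosh(\sigma\tau)-1)a_ka_{k+\tau}$. Since $\norm{\bar x}^2=2\sum_ka_k^2$, we obtain
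\begin{equation}\label{eq-energy-hard}
\inprod{\bar x}{Q_0\bar x}=\mu\norm{\bar x}^2+\sum_{i,j}w_{ij}u_iu_j\sum_k(a_k-a_{k+\tau_{ij}})^2\le\big(\mu+\lambda(\sigma)\big)\norm{\bar x}^2=2\mu\norm{\bar x}^2.
\end{equation}

\emph{The reachable coordinates.} Define the height of the coordinate $(j,k,p)$, as seen from processor $i$, to be $|k+p\operatorname{dist}(i,j)|$. We claim that the vectors of $\mathcal V_i^r$ are supported on coordinates whose height, seen from $i$, is less than $r+\tmax$. We argue by induction on $r$ and check each operation in the definition of $\mathcal V_i^r$.

The vector $b_i$ is supported on heights less than $\tmax$. The block projections do not enlarge supports. The matrix $D_i$ only mixes the coordinates $(i,k,1)$ and $(i,k,-1)$, which have the same height. For $j\ne i$, the matrices $B_{ij}$ and $B_{ji}$ map the coordinates $(j,k,p)$ and $(i,k+p\tau_{ij},-p)$ to each other, and these also have the same height. The matrix $B_{ii}$ changes a height by at most $\tau_{ii}$. Finally, by the triangle inequality, the heights of a coordinate as seen from $i$ and from $j$ differ by at most $\tau_{ij}$. This proves the claim.

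Consequently, every $x\in\mathcal K^t$ vanishes on the levels $|k|\ge t+\tmax$. Let $S$ be the projection onto these levels. Then $\norm{x-x^*}_Q^2\ge\mu\norm{Sx^*}^2$. As $N\to\infty$,
\[
\frac{\norm{S\bar x}^2}{\norm{\bar x}^2}\longrightarrow\frac{2e^{-2\sigma(t+\tmax)}}{1+e^{-2\sigma}}>e^{-2\sigma(t+\tmax)}.
\]
The inequality is strict. In view of \eqref{eq-limit} and \eqref{eq-energy-hard}, the lemma follows if we take first $N$ and then $\nu$ large enough.
\end{proof}

For $\mu\ge0$, let $\mathcal P_\mu$ be the class of consistent systems with $Q\succeq\mu I$, $b\ne0$ and a splitting \eqref{eq-split}, where the block sizes are arbitrary. Let
\[
\Lambda_t:=\lmax\big(w_{ij}\min(\tau_{ij},t)^2\big),
\]
which equals $\Lambda$ for $t\ge\tmax$. We arrive at the main result of the paper.

\begin{theorem}\label{thm-minimax}
Let the couplings $w_{ij}$ and the delays $\tau_{ij}$ be symmetric, and let the delays satisfy the triangle inequality. For every $t\ge1$,
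\begin{equation}\label{eq-minimax-0}
\frac{\Lambda_t}{120\,t^2}\le\sup_{\mathcal P_0}\ \min_{x\in\mathcal K^t}\frac{f(x)-f^*}{\norm{x^*}^2}\le\frac{75\,\Lambda_t}{t^2}.
\end{equation}
For every $\mu>0$ and $t\ge1$, with $\sigma_*$ defined by \eqref{eq-sigma},
\begin{equation}\label{eq-minimax-mu}
\frac{e^{-\sigma_*(t+\tmax)}}{\sqrt2}\le\sup_{\mathcal P_\mu}\ \min_{x\in\mathcal K^t}\frac{\norm{x-x^*}_Q}{\norm{x^*}_Q}\le\frac1{\cosh(\sigma_*t)}.
\end{equation}
In particular, the optimal asymptotic convergence factor per tick of linear span methods on $\mathcal P_\mu$ is $e^{-\sigma_*}$.
\end{theorem}
\begin{proof}
A subspace of $\R^{n_i}$ that is invariant under $D_i$ is also invariant under $(\alpha I+\beta D_i)^{-1}$. Thus the local solves of both algorithms are admissible. Put $\tau'_{ij}:=\min(\tau_{ij},t)$.

For the upper bound in \eqref{eq-minimax-0}, run Algorithm \ref{alg-async} with the delays $\tau'_{ij}$, the corresponding Perron vector, and steps of length one. In tick $k\le t$, use the states at the times $\max(k-\tau'_{ij},0)=\max(k-\tau_{ij},0)$. The output lies in $\mathcal K^t$, and Theorem \ref{thm-sublinear} gives the bound.

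For the lower bound, note that the delays $\tau'_{ij}$ also satisfy the triangle inequality, and that shorter delays can only enlarge $\mathcal K^t$. Apply Lemma \ref{lem-hard} to these delays with $\sigma=1/(2t)$. Their maximum is at most $t$, and $\cosh y-1\ge y^2/2$ gives $\mu\ge\Lambda_t/(8t^2)$. Hence
\[
f(x)-f^*=\tfrac12\norm{x-x^*}_Q^2\ge\frac{\Lambda_t\norm{x^*}^2}{16e^2t^2}\ge\frac{\Lambda_t\norm{x^*}^2}{120\,t^2}.
\]

The lower bound in \eqref{eq-minimax-mu} is Lemma \ref{lem-hard} with $\sigma=\sigma_*$. For each $\sigma<\sigma_*$, the output of Algorithm \ref{alg-cheb} lies in $\mathcal K^t$ by Lemma \ref{lem-local}. The upper bound follows from Theorem \ref{thm-linear} by letting $\sigma$ increase to $\sigma_*$.
\end{proof}

\begin{remark}\label{rem-rate}
If all delays are equal to $\tau$, then $\cosh(\sigma_*\tau)=1+\mu/\rho$. Equivalently, $e^{-\sigma_*\tau}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=1+2\rho/\mu$, which is the Chebyshev rate per sweep. For general delays, the bounds $\cosh y-1\ge y^2/2$ and, for $|y|\le1$, $\cosh y-1\le y^2$ give
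\[
\min\Big\{\frac1{\tmax},\sqrt{\frac\mu\Lambda}\Big\}\le\sigma_*\le\sqrt{\frac{2\mu}\Lambda}.
\]
\end{remark}

\section{Examples}\label{sec-examples}

We evaluate the bounds on two networks, in which the slow links are weak and few, respectively. The comparisons are between proved rates, and we report no numerical experiments.

\subsection{Long-range couplings}

Place $s\ge2$ processors on a line, with $\tau_{ij}=|i-j|$ and $w_{ij}=|i-j|^{-1-\alpha}$ for $i\ne j$, where $0<\alpha<2$. Let $w_{ii}=0$ and $\mu=s^{-\alpha}$. This is the scaling of a discretized fractional Laplacian of order $\alpha$. Up to constants depending on $\alpha$, all row sums of $W$ are of order $1$, and all row sums of $(w_{ij}\tau_{ij}^2)$ are of order $s^{2-\alpha}$. Thus $\rho=\Theta(1)$ and $\Lambda=\Theta(s^{2-\alpha})$, and Remark \ref{rem-rate} gives $\sigma_*=\Theta(1/s)$.

One digit of accuracy therefore costs $\Theta(s)$ ticks, which is the duration of a constant number of synchronous sweeps. If all delays are raised to $\tmax=s-1$, as a barrier after each sweep would do, then the optimal cost of a digit on $\mathcal P_\mu$ becomes $\Theta(s^{1+\alpha/2})$ ticks.

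\subsection{A grid with one slow cut}

Let $Q$ be the five-point Dirichlet Laplacian on an $N\times N$ grid, with one unknown per processor and $D=4I$. All links have delay $1$, except those that cross one vertical line, which have delay $\tau$. Take $u=(1,\dots,1)$. The diagonal entries of $J$ are at most $300$, with an additional term of at most $75\tau^2$ on the two columns next to the cut.

Summing differences along the rows and applying the Cauchy--Schwarz inequality shows that the squared norm of $x$ on any one column is at most $N\norm{x}_Q^2$. We may therefore take $\kappa_J=300N^2+150\tau^2N$ in Corollary \ref{cor-restart}. One digit then costs $O(N+\tau\sqrt N)$ ticks, whereas the synchronous Chebyshev bound is of order $\tau N$. In particular, delays up to $\sqrt N$ on the cut do not change the order of the running time.

\section{Conclusions}\label{sec-conclusions}

We have shown that accelerated Jacobi-type methods need not wait for the slowest link. When symmetric bounds on the couplings and delays are known, a momentum vector for each link gives an $O(t^{-2})$ rate in which every coupling is weighted by the square of its own delay. With reliable messages, the same rate holds for composite convex objectives. For linear span methods and delays that satisfy the triangle inequality, we have determined the worst-case error on SPSD systems up to an absolute constant, and the optimal exponent on positive definite systems exactly. Both results hold for every such network.

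Several questions remain. Our methods use the bounds $\tau_{ij}$ as parameters, and it would be useful to adapt them during the run. Delays that differ in the two directions of a link can be replaced by the larger one, but we have not determined the optimal rate in that case. Finally, we do not know whether the exponent $\sigma_*$ can be approached when messages are lost and only a constant number of vectors is stored per link.

\end{document}
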